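# Two-Stage Relaxation and the Cost of Sparse Solutions of the Symmetric Positive Definite Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear complementarity problem whose matrix is symmetric, with diagonal entries at most $1$ and eigenvalues at least $1/\kappa>0$. Suppose the matrix has at most $W$ nonzeros, of which at most $V$ lie in the columns indexed by the unknown support of the solution. Given $\kappa$, $V$ and $W$, we solve the problem to accuracy $\epsilon$ in an expected $\min\{\kappa V,\sqrt{\kappa VW}\}$ operations, up to logarithmic factors and one reading of the right-hand side. The corresponding bound for accelerated coordinate descent is $\sqrt\kappa\,W$. No sign pattern, factorization or nondegeneracy is assumed. The algorithms extend to block partitions. For large $\kappa$ and $V\ge10\log_2\kappa$, the bound is optimal up to logarithmic factors among all methods, randomized or not, that access the matrix through products with its block columns.

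**Key Words:** linear complementarity problem, relaxation, sparse solutions, acceleration, lower bounds

## 1. INTRODUCTION

When the solution of a linear complementarity problem (LCP) is sparse, a relaxation method spends most of each sweep on variables that end up at zero. The two-stage successive overrelaxation (SOR) algorithm of [Thompson87] tries to avoid this waste by guessing the support and then iterating mainly on the reduced linear system. Its largest observed gains were on problems with sparse solutions, but its analysis gives no bound on the work. We ask how much a sparse solution can save when its support is not known.

Let $W$ be the cost of a full sweep, $V$ the cost of a sweep over the support, and $1/\kappa$ a lower bound on the eigenvalues of the scaled matrix. We omit logarithmic factors in this discussion. Accelerated coordinate descent needs work $\sqrt\kappa\,W$; see [Nesterov12], [Lee & Sidford13] and, for constraints, [Lin, Lu & Xiao15]. With the support known this would drop to $\sqrt\kappa\,V$. We show that with the support unknown the answer is

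$$\min\{\kappa V,\ \sqrt{\kappa VW}\}. \tag{1.1}$$

In terms of the solution density $\delta=V/W$, this is $\min\{\delta\kappa,\sqrt{\delta\kappa}\}$ full sweeps.

The upper bound holds for every symmetric positive definite matrix, given $\kappa$, $V$ and $W$. The lower bound holds for methods that use products with block columns, when $\kappa$ is large and $V\ge10\log_2\kappa$. Under the same conditions, any method that reads the matrix by columns must read a constant multiple of $\min\{W,\kappa V/\log^2\kappa\}$ of them. Hence no two-stage scheme attains $\sqrt\kappa\,V$ in general.

Several earlier methods exploit sparse solutions. Greedy selection finds an $s$-sparse minimizer after a number of steps of about $s$ times a restricted condition number, but each step solves a reduced problem [Zhang11]. The homotopy analyses of [Xiao & Zhang13] and [Lin & Xiao15] allow supports of a similar size, and take a number of gradient steps on them that also grows with the condition number. For $\ell_1$-regularized PageRank, work of order $\kappa V$ is obtained in [Fountoulakis et al.19], and [Fountoulakis & Yang22] asked for a square root dependence on $\kappa$. Faster local algorithms appear in [Zhou26] and [Cui, Wei & Yang26]. The PageRank matrix has nonpositive off-diagonal entries. Our lower bound shows that positive definiteness alone does not permit such local acceleration, even with five nonzeros per column.

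The closest precedent for the second term of (1.1) is [Carmon et al.20], on matrix games. When a sparse factor $A$ with $M=A^TA$ is supplied, their methods give a bound of similar shape for quadratic minimization over a simplex. They sample entries of $A$, and their constants depend on its rows and columns. We use only $M$. Coordinate sampling that adapts to the iterate also occurs in [Sidford & Tian18].

Lower bounds of order $\sqrt\kappa$ on full products, valid for randomized methods, are given in [Dereziński, Epperly & Meyer26] and [Shamir26]. Deterministic methods restricted to a sparse projection oracle cannot be accelerated [Garber26]. For estimating one coordinate of the solution of a linear system, [Andoni, Krauthgamer & Pogrow19] separate diagonally dominant from general positive semidefinite matrices. To our knowledge neither side of (1.1) was known for the general positive definite LCP.

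We borrow the decreasing penalty of [Xiao & Zhang13], the momentum step of [Fercoq & Richtárik15], the continuous clock of [Even et al.21], and a distance that interpolates between entropy and a quadratic as in [Ghai, Hazan & Singer20]. The main idea is to visit each variable at a rate that grows like the square root of its current size. One Lyapunov function then controls both the error and the total rate of visits.

Section 2 states the algorithms and Section 3 bounds their work. Section 4 treats implementation and proves the lower bounds.

Our notation is as follows. For a vector $z$, $z_+$ is its componentwise positive part and $z_-=(-z)_+$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|z\|_M^2=z^TMz$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $G^\dagger$ for the pseudoinverse of $G$.

## 2. TWO-STAGE RELAXATION ALGORITHMS

The problem is

$$\min_{z\ge0}\ f(z)=\tfrac12z^TMz+q^Tz, \tag{2.1}$$

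where $M$ is symmetric positive definite and $q_-\ne0$. Its solution $\bar z$ is characterized by the LCP

$$\bar z\ge0,\qquad \bar w:=M\bar z+q\ge0,\qquad \bar z^T\bar w=0.$$

We call $z$ an *$\epsilon$-solution* if $\|z-\bar z\|\le\epsilon\|q_-\|$. Since $\|q_-\|\le\|M\|\|\bar z\|$, its relative error is at most $\epsilon\|M\|$.

The variables are partitioned into $n$ blocks, and subscripts refer to blocks. The *point case* is the one in which every block is a single variable. We assume

$$M_{ii}\preceq I\quad(i=1,\dots,n),\qquad M\succeq\kappa^{-1}I. \tag{2.2}$$

Any matrix with condition number $\kappa$ satisfies (2.2) after division by its norm.

A *product at block $i$* multiplies the $i$th block column of $M$ by a vector. Its cost $c_i\ge1$ is the number of nonzero blocks in that column. The *work* of a method is the total cost of its products. With $S=\{i:\bar z_i\ne0\}$, let $V\le W$ satisfy

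$$\sum_{i\in S}c_i\le V,\qquad \sum_{i=1}^nc_i\le W. \tag{2.3}$$

Let $\mathcal P(\kappa,V,W)$ be the class of partitioned problems satisfying (2.2) and (2.3). A method is given $q$, the partition, the costs, and $\kappa,V,W$. It learns about $M$ only through products.

Both algorithms run in phases with a scale $\sigma>0$. Throughout,

$$b_i:=\sigma\sqrt{c_i}.$$

The first algorithm is intended for $\kappa V\le W$. It relaxes the penalized function

$$f_\sigma(z)=f(z)+2\sum_ib_i\|z_i\|.$$

Let $g=Mz+q$. By (2.2), replacing $z_i$ by $u\ge0$ changes $f_\sigma$ by at most

$$Q_i(u)=g_i^T(u-z_i)+\tfrac12\|u-z_i\|^2+2b_i(\|u\|-\|z_i\|).$$

The minimizer of $Q_i$ over $u\geq0$ is $p_i=(1-2b_i/\|y\|)_+\,y$, where $y=(z_i-g_i)_+$ and $p_i=0$ if $y=0$.

**Algorithm 2.1.** Start with $z=0$. In phase $j=0,1,\dots$ put $\sigma=2^{-j}\|q_-\|$, and make the following moves in any order until neither applies to any block.

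(a) If $Q_i(p_i)\le-b_i^2/2$, set $z_i:=p_i$.

(b) If $0<\|z_i\|<b_i$ and $g_i^Tz_i+b_i\|z_i\|>0$, set $z_i:=0$.

Each move needs one product at block $i$ to update $g$.

The second algorithm is intended for $\kappa V>W$. Put

$$\delta=\frac VW,\quad \Lambda=1+\ln\frac1\delta,\quad T=\ln(40\Lambda),\quad a(t)=\kappa e^t,\quad \rho=\sqrt{120\Lambda\kappa}.$$

Thus $\rho^2\ge3a(t)$ on $[0,T]$. For $s\ge0$ define $m_i$ and $\varphi_i$ by

$$m_i(s)=\min\{1,\ \delta+s/b_i\},\qquad \varphi_i''=1/m_i,\qquad \varphi_i(0)=\varphi_i'(0)=0,$$

and let $\Phi_i(u)=\varphi_i(\|u\|)$. Explicitly, $\varphi_i'(s)=b_i\ln(1+s/(\delta b_i))$ for $s\le(1-\delta)b_i$, and $\varphi_i'$ has slope one beyond that point. The map $\nabla\Phi_i$ is therefore an explicit bijection that preserves the direction of a vector.

**Algorithm 2.2.** Start with $x=0$ and $\sigma=\kappa\|q_-\|/\sqrt V$. A phase consists of the following two steps.

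*Step 1 (Support estimate).* Set $v_i=(x_i)_+$ if $\|(x_i)_+\|\ge b_i$, and $v_i=0$ otherwise. Compute $Mv$.

*Step 2 (Concentrated relaxation).* Let a time variable $t$ run from $0$ to $T$, and write $g=Mx+q$. Between events, $v$ is constant and $dx/dt=v-x$. There are two kinds of events.

*Relaxation.* Whenever some block satisfies

$$\|(g_i)_-\|\ge\tau_i(t):=b_i\rho\sqrt\delta/a(t), \tag{2.4}$$

set $x_i:=x_i+(g_i)_-$. Repeat until no block satisfies (2.4).

*Momentum step.* Block $i$ is selected at random times, with intensity

$$r_i=\rho\sqrt{m_i(\|v_i\|)}. \tag{2.5}$$

When it is selected, determine $v_i'$ from

$$\nabla\Phi_i(v_i')=\Big(\nabla\Phi_i(v_i)-\frac{a(t)}{r_i}\,g_i\Big)_+. \tag{2.6}$$

Set $x_i:=x_i+(v_i'-v_i)/r_i$, and then $v_i:=v_i'$.

At time $T$, halve $\sigma$ and return to Step 1. The output after any phase is $x_+$.

We always have $v\ge0$, although $x$ may leave the orthant. Between events $Mx$ is known in closed form from $Mv$. An event at block $i$ needs one product at that block.

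## 3. CONVERGENCE AND WORK

We need three lemmas. The first describes the end of a phase of Algorithm 2.1.

**Lemma 3.1.** *For every $z\ge0$,*

$$f_\sigma(z)-f_\sigma(\bar z)\ge\frac{\|z-\bar z\|^2}{2\kappa}-2\sigma\sqrt V\,\|z-\bar z\|\ge-2\kappa\sigma^2V. \tag{3.1}$$

*If neither move of Algorithm 2.1 applies at $z$ with scale $\sigma$, then*

$$f_{\sigma/2}(z)-f_{\sigma/2}(\bar z)\le2\kappa\sigma^2V. \tag{3.2}$$

**Proof.** Let $e=z-\bar z$ and $d_i=\|z_i\|-\|\bar z_i\|$. We have $f(z)-f(\bar z)=\bar w^Tz+\frac12\|e\|_M^2$ with $\bar w^Tz\ge0$. Also $d_i\ge0$ outside $S$, and $d_i\ge-\|e_i\|$ on $S$. The Cauchy–Schwarz inequality gives (3.1).

If neither move applies, then $Q_i(u)\ge-b_i^2/2$ for all $u\ge0$. We claim that

$$g_i^Tz_i+b_i\|z_i\|\le0. \tag{3.3}$$

For $\|z_i\|<b_i$ this holds because move (b) does not apply. Otherwise it follows by taking $u=z_i-b_iz_i/\|z_i\|$.

Next take $u=z_i-\theta e_i$ with $\theta=1/(2\kappa)$. Convexity of the norm gives

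$$-\tfrac12b_i^2\le-\theta(g_i^Te_i+2b_id_i)+\tfrac12\theta^2\|e_i\|^2.$$

Hence

$$g_i^Te_i+b_id_i\le\frac{b_i^2}{2\theta}+\frac\theta2\|e_i\|^2+b_i\|e_i\|\le2\kappa b_i^2+\frac{\|e_i\|^2}{2\kappa}. \tag{3.4}$$

The left side of (3.2) equals $\sum_i(g_i^Te_i+b_id_i)-\frac12\|e\|_M^2$. Apply (3.3) outside $S$ and (3.4) on $S$. ∎

For Algorithm 2.2 we use the Bregman distances

$$D_i(u,v)=\Phi_i(u)-\Phi_i(v)-\nabla\Phi_i(v)^T(u-v).$$

Part (c) of the next lemma connects this distance with the work. A block outside $S$ can have a high rate only if it contributes substantially to the distance.

**Lemma 3.2.** *For all vectors $u,v$ of the dimension of block $i$:*

(a) $D_i(u,v)\le\frac12\|u-v\|^2+2b_i\ln(1/\delta)\,\|u-v\|$.

(b) *If $\|\nabla\Phi_i(u)\|\le\|\nabla\Phi_i(v)\|+b_i$, then $D_i(u,v)\ge\|u-v\|^2/(6m_i(\|v\|))$.*

(c) $m_i(\|v\|)\le2\delta+2D_i(0,v)/b_i^2$.

**Proof.** We drop the index $i$.

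(a) We have $0\le\varphi'(s)-s\le b\ln(1/\delta)$. So the gradient of $\Phi-\frac12\|\cdot\|^2$ has norm at most $b\ln(1/\delta)$, which gives the claim.

(b) At a point of norm $s>0$, the Hessian of $\Phi$ has radial eigenvalue $1/m(s)$ and tangential eigenvalues $\varphi'(s)/s\ge1/m(s)$. At zero it is $I/\delta$. Therefore

$$D(u,v)\ge\frac{\|u-v\|^2}{2\max\{m(\|u\|),m(\|v\|)\}}.$$

The formula for $\varphi'$ shows that $m(s)=\min\{1,\delta\exp(\varphi'(s)/b)\}$. The hypothesis thus implies $m(\|u\|)\le3m(\|v\|)$.

(c) We have $D(0,v)=\int_0^{\|v\|}s\,ds/m(s)$, and the integrand is at least $b/2$ for $s\ge\delta b$. So $D(0,v)\ge\frac b2(\|v\|-\delta b)$. Combine this with $m(\|v\|)\le\delta+\|v\|/b$. ∎

Within one phase define

$$h(x)=\tfrac12\|x-\bar z\|_M^2,\qquad \Psi(t)=a(t)h(x)+\sum_iD_i(\bar z_i,v_i).$$

Let $\Psi_0$ be the value immediately after Step 1. Let $R(t)$ be the work spent on relaxations up to time $t$.

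**Lemma 3.3.** *Almost surely Step 2 has finitely many events. Conditionally on the starting point of the phase,*

$$\mathbb E\big[\Psi(t)+\tfrac32\sigma^2\delta\,R(t)\big]\le\Psi_0\qquad(0\le t\le T).$$

**Proof.** Recall that $g=\nabla h(x)+\bar w$. We examine the three ways in which $\Psi$ changes.

*Between events.* Since $\nabla h(x)^T(x-\bar z)=2h(x)$,

$$\frac{d\Psi}{dt}=ah+a\nabla h^T(v-x)\le a\nabla h^T(v-\bar z). \tag{3.5}$$

*At a relaxation.* Put $u=(g_i)_-$. Since $\bar w\ge0$, we have $\nabla_ih^Tu\le g_i^Tu=-\|u\|^2$. By (2.2), $h$ decreases by at least $\frac12\|u\|^2$. So $\Psi$ decreases by at least

$$\tfrac12a\tau_i^2=\frac{b_i^2\rho^2\delta}{2a}\ge\tfrac32\sigma^2\delta\,c_i. \tag{3.6}$$

*At a momentum step.* Put $\Delta=v_i'-v_i$. Equation (2.6) says that

$$\nabla\Phi_i(v_i')-\nabla\Phi_i(v_i)=-\frac a{r_i}g_i+\lambda,\qquad\lambda\ge0,\qquad\lambda^Tv_i'=0.$$

The last equality holds because $\nabla\Phi_i$ preserves directions. We also have $\lambda^T\bar z_i\ge0$ and $\bar w_i^T(\bar z_i-v_i')\le0$. The three-point identity gives

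$$\begin{aligned}
D_i(\bar z_i,v_i')-D_i(\bar z_i,v_i)&=-D_i(v_i',v_i)-\big(\nabla\Phi_i(v_i')-\nabla\Phi_i(v_i)\big)^T(\bar z_i-v_i')\\
&\le-D_i(v_i',v_i)+\frac a{r_i}\nabla_ih^T(\bar z_i-v_i').
\end{aligned}$$

By (2.2), the change in $ah$ is at most

$$\frac a{r_i}\nabla_ih^T\Delta+\frac a{2r_i^2}\|\Delta\|^2.$$

The relaxations ensure $\|(g_i)_-\|\le\tau_i$, and $r_i\ge\rho\sqrt\delta$. Hence (2.6) increases $\|\nabla\Phi_i\|$ by at most $a\tau_i/r_i\le b_i$. By Lemma 3.2(b) and $\rho^2\ge3a$,

$$D_i(v_i',v_i)\ge\frac{\rho^2}{6r_i^2}\|\Delta\|^2\ge\frac a{2r_i^2}\|\Delta\|^2.$$

Adding these estimates, the change in $\Psi$ is at most

$$\frac a{r_i}\nabla_ih^T(\bar z_i-v_i), \tag{3.7}$$

with all quantities evaluated just before the step.

Let $t_k$ be the time of the $k$th momentum step, or $T$ if there are fewer than $k$. Up to $t_k$, the vectors $v$ and $x$ are bounded by a constant depending on $k$ and the starting data. Indeed, a momentum step increases $\|\nabla\Phi_i(v_i)\|$ by at most $b_i$, relaxations decrease $h$, and between events $x$ moves toward $v$. Since $\Psi\ge0$, estimates (3.5)–(3.7) allow only finitely many relaxations up to $t_k$. The total intensity is at most $n\rho$, so the number of events is almost surely finite.

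Multiplying (3.7) by its intensity $r_i$ and summing over $i$ gives $a\nabla h^T(\bar z-v)$, which cancels the right side of (3.5). The compensation formula for point processes, together with (3.6), therefore proves the asserted inequality at time $\min\{t,t_k\}$. Let $k\to\infty$ and apply Fatou's lemma. ∎

We can now prove the upper bounds.

**Theorem 3.1.** *Let the problem belong to $\mathcal P(\kappa,V,W)$.*

(a) *By the end of phase $J$, Algorithm 2.1 has done work at most $40\kappa VJ$, and*

$$\|z-\bar z\|\le4\kappa\sqrt V\,2^{-J}\|q_-\|.$$

(b) *After $J$ phases, Algorithm 2.2 satisfies*

$$\mathbb E\|x_+-\bar z\|^2\le4^{-J}\kappa^2\|q_-\|^2,$$

*and its expected work is at most*

$$J\Big(5\Lambda W+40\Lambda\ln(40\Lambda)\sqrt{\kappa VW}\Big).$$

**Proof.** (a) Phase $0$ makes no move. Both kinds of move decrease $f_\sigma$; for move (b), note that $Q_i(0)<-b_i\|z_i\|+\frac12\|z_i\|^2<0$.

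By (3.2), a later phase with scale $\sigma$ starts with $f_\sigma(z)-f_\sigma(\bar z)\le8\kappa\sigma^2V$. By (3.1), $f_\sigma$ can fall by at most $10\kappa\sigma^2V$ during that phase. A move (a) costs $c_i$ and gains at least $\sigma^2c_i/2$. These moves therefore cost at most $20\kappa V$ per phase. A zero block becomes nonzero only through a move (a), so the moves (b) at most double the total work.

At the end of a phase, (3.2) and (3.1) with scale $\sigma/2$ give

$$\frac{\|z-\bar z\|^2}{2\kappa}-\sigma\sqrt V\,\|z-\bar z\|\le2\kappa\sigma^2V.$$

Hence $\|z-\bar z\|\le4\kappa\sigma\sqrt V$.

(b) We show by induction that at the start of every phase

$$\mathbb E\,\kappa\|x-\bar z\|_M^2\le\sigma^2V. \tag{3.8}$$

This holds initially, because $\|\bar z\|_M^2=-q^T\bar z\le\sqrt\kappa\,\|q_-\|\,\|\bar z\|_M$.

Assume (3.8), and write $e_i=\|x_i-\bar z_i\|$ and $l=\ln(1/\delta)$. For $i\in S$, Step 1 gives $\|v_i-\bar z_i\|\le e_i+b_i$. For $i\notin S$, either $v_i=0$ or $b_i\le\|v_i\|\le e_i$. Lemma 3.2(a) yields

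$$D_i(\bar z_i,v_i)\le\begin{cases}(1+l)e_i^2+(1+3l)b_i^2,&i\in S,\\ (\frac12+2l)e_i^2,&i\notin S.\end{cases}$$

Since $\sum_ie_i^2\le\kappa\|x-\bar z\|_M^2$, we obtain

$$\mathbb E\Psi_0\le(\tfrac52+5l)\sigma^2V\le5\Lambda\sigma^2V. \tag{3.9}$$

Now $a(T)=40\Lambda\kappa$. Lemma 3.3 gives $\mathbb E\,\kappa\|x-\bar z\|_M^2\le\sigma^2V/4$ at time $T$, which is (3.8) for the next phase. The error bound follows because $\|x_+-\bar z\|\le\|x-\bar z\|$.

It remains to bound the work of a phase. Step 1 costs at most $W$. By Lemma 3.3 and (3.9), $\mathbb ER(T)\le4\Lambda W$. For the momentum steps, use $m_i\le1$ on $S$ and Lemma 3.2(c) outside $S$. At each time $t$,

$$\mathbb E\sum_ic_im_i(\|v_i\|)\le V+2\delta W+\frac{2\,\mathbb E\Psi(t)}{\sigma^2}\le13\Lambda V.$$

By (2.5) and the Cauchy–Schwarz inequality, their expected work is

$$\int_0^T\mathbb E\sum_ic_ir_i\,dt\le T\rho\sqrt{13\Lambda VW}\le40\Lambda\ln(40\Lambda)\sqrt{\kappa VW}.\qquad∎$$

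**Corollary 3.1.** *For $0<\epsilon\le1$, an $\epsilon$-solution of any problem in $\mathcal P(\kappa,V,W)$ can be found with probability at least $3/4$ and expected work*

$$O\Big(\min\{\kappa V,\sqrt{\kappa VW}\}\ \ln^2(2\kappa)\ \ln\frac{2\kappa V}\epsilon\Big).$$

**Proof.** If $\kappa V\le W$, use Algorithm 2.1. Otherwise $W\le\sqrt{\kappa VW}$ and $\Lambda\le1+\ln\kappa$. Use Algorithm 2.2 with $2^J\ge2\kappa/\epsilon$ and apply Markov's inequality. ∎

Linear systems with sparse solutions of arbitrary sign are a special case. Suppose $H$ is symmetric, $H\succeq\nu I$ with $\nu>0$, and $H\bar x=p$. Put

$$M=\begin{bmatrix}H&\nu I-H\\ \nu I-H&H\end{bmatrix},\qquad q=\begin{bmatrix}-p\\ p\end{bmatrix}. \tag{3.10}$$

The eigenvalues of $M$ are $\nu$ and those of $2H-\nu I$. The LCP has solution $\bar z=(\bar x_+,\bar x_-)$, with $\bar w=\nu(\bar x_-,\bar x_+)$.

## 4. IMPLEMENTATION AND LOWER BOUNDS

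Two questions remain: whether the work accounts for the actual arithmetic, and whether a different method could do less.

### Implementation in the point case

We count real arithmetic, elementary functions and the drawing of an exponential variate as unit operations.

In Algorithm 2.1, a zero component moves exactly when $-g_i/\sqrt{c_i}\ge3\sigma$. Keep these ratios in a heap. Test a nonzero component when its data change, and once at the start of each phase. The number of nonzero components never exceeds the work already done. After $O(n)$ initial operations, the arithmetic is therefore $O(J+\log n)$ times the work.

In Algorithm 2.2, store

$$v,\qquad u=e^t(x-v),\qquad \alpha=Mv+q,\qquad \beta=Mu.$$

These vectors are constant between events. An event at $i$ changes one entry of $v$ and $u$, and at most $c_i$ entries of $\alpha$ and $\beta$. Since $g=\alpha+e^{-t}\beta$, test (2.4) reads

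$$\alpha_ie^t+\beta_i+\tau_i(0)\le0,$$

and the first time at which it holds is found with one logarithm. The rate $r_i$ changes only at a momentum step at $i$, when a new exponential waiting time is drawn. With all event times in a heap, the arithmetic is $O(\log(2n))$ times the work.

The bound $V$ can also be guessed. Since $\|M\|\le n$, the residual $\eta(z)=\|\min(z,Mz+q)\|$ satisfies

$$\eta(z)/(1+n)\le\|z-\bar z\|\le\kappa(1+n)\,\eta(z),$$

by Lipschitz continuity and the error bound of [Pang87]. Run Algorithm 2.2 with guesses $W/\kappa,\,4W/\kappa,\dots$, capped at $W$. Cut each run off at eight times its work bound, and test the residual. With $O(\log(2\kappa n/\epsilon))$ phases, each valid guess succeeds with probability at least $3/4$, while the work bound at most doubles from one guess to the next. Interleaving this with Algorithm 2.1, which can be stopped using $V\le W$, retains (1.1) up to logarithmic factors.

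### Lower bounds

The hard problem sends a unit of flow down a binary tree in which exactly one leaf absorbs flow at no cost. Whether a leaf is the free one depends on the determinant of a random orthogonal matrix. Hiding information in the unexplored part of a rotation invariant matrix is an idea used, for Wishart matrices, in [Braverman et al.20].

Let $d$ be odd, let $O$ be a $d\times d$ orthogonal matrix, and put $G=(I-O)/2$. Let $\mathbf e$ be the first coordinate vector. For a constant $C\ge1$, call $O$ *regular* if

$$\|G^\dagger\|\le Cd,\qquad \|\mathbf e^TG^\dagger\|\le C\sqrt d, \tag{4.1}$$

and if in addition

- for $\det O=-1$, the matrix $G$ is nonsingular;
- for $\det O=1$, the kernel of $G$ is spanned by a unit vector $u$ with $|\mathbf e^Tu|\ge1/(C\sqrt d)$.

Let $\mu_\pm$ denote Haar measure conditioned on $\det O=\pm1$.

**Lemma 4.1.** (a) *There is an absolute constant $C$ such that, for every odd $d$, the matrix $O$ is regular with probability at least $0.99$ under each of $\mu_\pm$.*

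(b) *Suppose a procedure adaptively chooses at most $(d-1)/2$ vectors $y$, and receives $Oy$ and $O^Ty$ for each. Its observations have the same law under $\mu_+$ and $\mu_-$.*

**Proof.** Both parts are immediate for $d=1$, so let $d\ge3$.

(a) We use the following consequence of Weyl's formula [Meckes19, Chapter 3]. Under either measure, the eigenvalues are almost surely $\det O$ and $(d-1)/2$ pairs $e^{\pm\mathrm i\theta}$ with $0<\theta<\pi$. The mean counting measure of the angles has density at most $d/\pi$.

The matrix $G$ is normal, and each angle contributes two singular values $\sin(\theta/2)\ge\theta/\pi$. Fix a small $\gamma>0$. The event $E$ that all angles exceed $\gamma/d$ has probability at least $1-\gamma$, and on it $\|G^\dagger\|\le\pi d/\gamma$. Invariance under conjugation gives

$$\mathbb E\big[1_E\|\mathbf e^TG^\dagger\|^2\big]\le\frac1d\Big(1+\frac{2d}\pi\int_{\gamma/d}^\pi\frac{\pi^2}{\theta^2}\,d\theta\Big)\le1+\frac{2\pi d}\gamma.$$

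Under $\mu_+$ the vector $u$ is uniform on the sphere up to sign, so $\Pr(|\mathbf e^Tu|<\gamma/\sqrt d)=O(\gamma)$. Choose $\gamma$ small, then $C$ large, and apply Markov's inequality.

(b) Let $O$ be Haar distributed on the full orthogonal group. The observations specify $O$ on the span $U$ of the vectors $y$ and $O^Ty$, and $\dim U\le d-1$. By invariance and induction on the observations, the restriction of $O$ to $U^\perp$ is conditionally a uniform isometry onto $(OU)^\perp$. Since $U^\perp\ne\{0\}$, the determinant remains uniform on $\{-1,1\}$. It is thus independent of the observations. ∎

Take a complete binary tree of depth $\ell$, with $N=2^\ell$ leaves. An interior node $i$ has a scalar variable $x_i$ and flow $F_i=x_i$. A leaf $j$ has a variable $x_j\in\mathbb R^d$, flow $F_j=\mathbf e^Tx_j/\sqrt d$, and a regular matrix $O_j$. One leaf, the *exit*, has determinant $1$, and all the others have determinant $-1$.

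Define the linear map $x\mapsto y=Ax$ by

$$y_0=F_{\rm root},\qquad y_i=F_i-F_{i'}-F_{i''},\qquad y_j=G_jx_j,$$

where $i',i''$ are the children of the interior node $i$, and $j$ ranges over the leaves. Put $H=A^TA$, and let $p$ be the coordinate vector of the root. Each node forms one block.

**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ such that*

$$\nu I\preceq H\preceq6I,\qquad \nu:=\frac1{C_1N(\ell+d^2)}.$$

*Each block column of $H$ has at most five nonzero blocks. Their positions do not depend on the $O_j$, and $O_j$ occurs only in $H_{jj}$. The solution of $H\bar x=p$ is supported on the path from the root to the exit, and its exit block has norm at least $1$. If $d=1$, then $\bar x\ge0$.*

**Proof.** A node interacts only with itself, its parent, its sibling and its children. The matrix $O_j$ enters only through $G_j^TG_j=(2I-O_j-O_j^T)/4$. Each interior flow occurs in two rows of $A$ with at most three terms each. Each leaf flow occurs in one such row, and $\|G_j\|\le1$. This gives $H\preceq6I$.

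For the lower bound let $\|Ax\|=1$. At a leaf other than the exit, $x_j=G_j^\dagger y_j$, so $|F_j|\le C\|y_j\|$ by (4.1).

Let $i$ be an interior node off the exit path, with $N_i$ leaves below it. Then $F_i$ is the sum of the interior residuals and the leaf flows in its subtree. Hence $F_i^2$ is at most $2C^2N_i$ times the squared norm of $y$ on that subtree. Summing level by level, these nodes contribute at most $4C^2N$ to $\|x\|^2$.

Now let $i$ be on the path, possibly the exit itself. Then $F_i$ equals $y_0$ minus the interior residuals and the leaf flows outside its subtree. Hence $F_i^2\le2C^2N$, and the interior nodes of the path contribute at most $2C^2N\ell$.

At the exit, $x_j=G_j^\dagger y_j+su$ for some scalar $s$. The bound on $F_j$ and regularity give

$$|s|\le Cd\,(C\sqrt{2N}+C).$$

Finally, $\sum_j\|G_j^\dagger y_j\|^2\le C^2d^2$. Altogether $\|x\|^2\le C_1N(\ell+d^2)$.

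Let $\bar x$ equal $1$ at the interior nodes of the path, $\sqrt d\,u/(\mathbf e^Tu)$ at the exit, and $0$ elsewhere. Then $A\bar x$ has $y_0=1$ and all other components zero. So $H\bar x=p$, and the remaining claims follow. ∎

A *random tree* has a uniformly chosen exit. Given the exit, its matrices are drawn independently from $\mu_\pm$, conditioned on regularity.

**Lemma 4.3.** *A method that makes at most $Q$ products with the matrix $H$ of a random tree names the exit with probability at most*

$$0.02+\frac1N+\frac{2Q}{Nd}.$$

**Proof.** Say that a leaf is *opened* when a $(d+1)/2$-th product at its block is requested. Let $\Pr_j$ be the law with exit $j$. Let $\Pr_0$ be the law in which every leaf has determinant $-1$, again conditioned on regularity. Let $E_j$ be the event that the method opens or names $j$.

The event $E_j$ is decided by the observations made before $j$ is opened. Fix the random choices of the method and the matrices at the other leaves. Removing the conditioning on regularity at $j$ changes each law by at most $0.01$ in total variation. Lemma 4.1(b) then gives

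$$\Pr_j(E_j)\le\Pr_0(E_j)+0.02.$$

In any run at most $1+2Q/d$ of the events $E_j$ occur. Average over $j$. ∎

**Theorem 4.1.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $L=\log_2\kappa$ and $10L\le V\le W$.*

(a) *Suppose a randomized method returns a $1$-solution with probability at least $1/2$ on every problem in $\mathcal P(\kappa,V,W)$. Then on some problem in this class its expected number of products is at least*

$$c\,L^{-3/2}\min\{\kappa V,\sqrt{\kappa VW}\}.$$

(b) *Suppose the method is only required to do so in the point case. Then on some such problem, with at most five nonzeros per column, its expected number of products is at least*

$$c\min\{W,\ \kappa V/L^2\}.$$

In the point case a product reveals an entire column, so (b) bounds the number of columns read.

**Proof.** Put $k=\lfloor V/(10L)\rfloor$ and $C_2=24C_1$. Let $N$ be the largest power of two with

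$$N\le\min\Big\{\frac W{10k},\ \frac\kappa{C_2L}\Big\}.$$

Since $W/(10k)\ge L$, we have $N\ge100$ when $\kappa_0$ is large. For (a), let $d$ be the largest odd integer with $C_2Nd^2\le\kappa$. For (b), let $d=1$.

Let $H\bar x=p$ be the direct sum of the systems of $k$ independent random trees. For (a), form the LCP (3.10), place the two copies of each node in one block, and divide $M$ and $q$ by $12$. For (b), take $M=H/12$ and $q=-p/12$, so that $\bar z=\bar x$. In either case a product with $M$ can be simulated by one product with $H$ at the same node.

By Lemma 4.2, $\kappa^{-1}I\preceq M\preceq I$. The total cost is at most $10kN\le W$, and the cost of the support is at most $5k(\ell+1)\le V$. So the problem belongs to $\mathcal P(\kappa,V,W)$. The data given to the method do not depend on the random choices in the trees.

We have $\|q_-\|=\sqrt k/12$. A $1$-solution therefore yields a vector $x$ with $\|x-\bar x\|^2\le k/72$. In all but at most $k/18$ trees the error is less than $1/2$, and in those trees the leaf block of largest norm is the exit. Hence the method names the exit of a uniformly chosen tree with probability at least $\frac12\cdot\frac{17}{18}>0.47$.

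Let $P$ be its expected number of products on this random problem. Given a single random tree, place it in a uniformly chosen position, generate the other $k-1$ trees, and run the method. Abort if it requests more than $10P/k$ products in the given tree. By Markov's inequality this has probability at most $0.1$. Lemma 4.3 now gives

$$0.37\le0.02+0.01+\frac{20P}{kNd}.$$

Thus $P\ge kNd/60$, and some fixed problem requires at least this many products in expectation.

Finally, $k\ge V/(20L)$, and $N$ is at least half of the minimum that defines it. With $d=1$ this proves (b). For (a) we have $d\ge\frac13\sqrt{\kappa/(C_2N)}$, so $kNd$ is at least a constant times

$$k\sqrt{\kappa N}\ \ge\ c'\min\Big\{\sqrt{\kappa VW/L},\ \kappa V/L^{3/2}\Big\}$$

for an absolute constant $c'>0$. ∎

We close with three observations.

(1) In the problems of Theorem 4.1(b), the reduced matrix $M_{SS}$ is a direct sum of tridiagonal matrices of order $O(\log\kappa)$. The reduced system can be solved in $O(V)$ operations. The difficulty lies entirely in finding the support.

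(2) When $\kappa V>W$, the matching lower bound uses blocks that are accessed only through products. In the point case the whole matrix can be read with work $W$, so no count of products can give more. We do not claim an arithmetic lower bound of $\sqrt{\kappa VW}$ for explicitly stored matrices.

(3) All results assume positive definiteness, so the singular problems tested in [Thompson87] are not covered. The constants have not been optimized, and we report no computational tests.
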